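\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Medoids with an optimal number of distance evaluations,\\ to the leading constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{Med-dit} algorithm of Bagaria, Kamath, Ntranos, Zhang and Tse finds the medoid of $n$ points with $\sigma$-sub-Gaussian distances from $\sum_i \min\{24\sigma^2\Delta_i^{-2}\log n,\,2n\}$ distance evaluations, where $\Delta_i$ is the excess average distance of point $i$. We determine the best possible bound of this kind. Under the same assumptions, our algorithm \texttt{Rank-dit} succeeds with probability $1-\delta$ using $(1+\eps)\Phi+O_\eps(n)$ evaluations, where
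\[
\Phi=\sum_{i\ne i^*}\Big(\frac1{n-1}+\frac{\Delta_i^2}{2\sigma^2\log(1/(\delta p_{g(i)}))}\Big)^{-1}
\]
and $p_{g(i)}$ is an explicit weight attached to the scale of $\Delta_i$. Conversely, for every list of gaps, an algorithm that succeeds whenever the gaps are at least those listed needs $(1-\eps)\Phi-O_\eps(n)$ evaluations, however it chooses its queries. Both bounds hold uniformly in the gaps, for $\delta$ ranging from a small constant down to an inverse polynomial in $n$.
\end{abstract}

\section{INTRODUCTION}

Clustering and summarization methods often represent a dataset by its \emph{medoid}, the data point whose average distance to the rest is least. The definition makes sense for any dissimilarity, but applying it directly takes order $n^2$ distance evaluations. \texttt{RAND} \cite{EW} and \texttt{TOPRANK} \cite{OCL} reduce this cost by random sampling, and \texttt{trimed} \cite{NF} reduces it in low dimension by using the triangle inequality.

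Bagaria et al.\ \cite{BKNZT} recast the problem as best-arm identification. Suppose that the distances from each point are $\sigma$-sub-Gaussian, and let the gap $\Delta_i$ be the amount by which the average distance of point $i$ exceeds that of the medoid. Their main theorem, whose proof gives success probability $1-2/n$, says that \texttt{Med-dit} finds the medoid within
\begin{equation}\label{eq:old}
\sum_{i\in[n]}\Big(\frac{24\sigma^2}{\Delta_i^2}\log n\ \wedge\ 2n\Big)
\end{equation}
evaluations. Neither symmetry nor the triangle inequality is needed. Bounds of the same form were later obtained for nearest neighbors \cite{BBKT} and $k$-medoids \cite{PAM}. Baharav and Tse \cite{BT} obtained large savings when the distances from different points are correlated; their guarantee involves additional correlation parameters. They also raised the question of lower bounds beyond $\Omega(n)$, observing that bandit lower bounds such as \cite{LBH} cover only algorithms that pick the second endpoint of each query at random.

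The bandit problem itself is now understood up to constant factors. Put $h_i=2\sigma^2/\Delta_i^2$ and $H=\sum_{i\neq i^*} h_i$. For small gaps and error probability $\delta$, the algorithms of \cite{KKS,JMNB} use $O(\sum_i h_i(\log\frac1\delta+\log\log h_i))$ samples. Chen and Li \cite{CL} conjectured that the right answer involves the entropy $\mathrm{Ent}$ of the distribution of $H$ over the scales of the gaps. After progress in \cite{CLQ}, Aronow, Kallus and Lopatto \cite{AKL} proved the conjecture; see also Yao, Zhao and Zhou \cite{YZZ}. The expected cost is $O(H(\log\frac1\delta+\mathrm{Ent})+h_{\max}\log\log h_{\max})$, and the first term is necessary for Gaussian arms. Sharp constants are known for a fixed instance as $\delta\to0$ \cite{GK}, and were studied for worst-case approximate identification in \cite{HKS}. These results do not settle the medoid problem. A point has only $n-1$ distances, so $H$ can exceed the cost of brute force. For the same reason, the relevant limit is one in which the instance varies with $n$ and $\delta$.

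In this paper we replace \eqref{eq:old} by the quantity $\Phi$ in the abstract, and we show that it is optimal for every list of gaps, up to a factor $1+\eps$ and an additive $O_\eps(n)$. At the confidence level of \eqref{eq:old}, the optimal cost simplifies to
\begin{equation}\label{eq:simple}
\sum_{i\ne i^*}\Big(\frac1{n-1}+\frac{\Delta_i^2}{2\sigma^2\log n}\Big)^{-1}.
\end{equation}
So $24$ becomes $2$, $2n$ becomes $n-1$, and the minimum becomes a harmonic sum. At lower confidence, $\log n$ is replaced by $\log\frac1\delta$ plus an entropy term, whose coefficient is also sharp. There is no separate iterated-logarithm term.

Our algorithm, \texttt{Rank-dit}, always samples the point with the smallest lower confidence bound, as \texttt{Med-dit} does. It stops only at a point whose average it has computed exactly. Correctness then depends on the confidence bound of the medoid alone, which avoids a union bound over the points, much as in \cite{JMNB}. What remains is to divide the error probability among the sample sizes. Following \cite{CLQ,AKL}, we want each sample size to receive a share proportional to the work done there. Those algorithms find the shares by restarting with growing budgets, which loses a constant factor. We use a single run, in which the $k$-th point to reach a given sample size receives a share proportional to $k$ for a later test. To our knowledge this rule is new.

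Section~\ref{sec:prob} defines the model and $\Phi$. Section~\ref{sec:alg} gives the algorithm and its analysis, and Section~\ref{sec:lower} gives the lower bound. The appendices contain auxiliary proofs and a version of the lower bound for metrics.

\section{PROBLEM FORMULATION}\label{sec:prob}

We are given points $x_1,\dots,x_n$ and a nonnegative function $d$, which need not be symmetric. One \emph{evaluation} reveals $d_{i,j}=d(x_i,x_j)$ for an ordered pair of our choice. Throughout, $N=n-1$, and \emph{row} $i$ is the list $(d_{i,j})_{j\ne i}$ of length $N$. Its mean is $\mu_i$. Logarithms are natural unless a base is shown.

\begin{definition}[The medoid problem]
Find the index $i^*$ that minimizes $\mu_i$. We assume that it is unique, and write $\mu^*=\mu_{i^*}$ and $\Delta_i=\mu_i-\mu^*$.
\end{definition}

\subsection{The Sampling Model}

For a list $y\in\mathbb R^m$ with mean $\bar y$, let $\|y\|$ be the least $\sigma\ge0$ such that
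\[
\frac1m\sum_{j=1}^m e^{\lambda(y_j-\bar y)}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R .
\]
We assume that every row is $\sigma$-sub-Gaussian, meaning $\|\text{row }i\|\le\sigma$, for a known $\sigma$. This is the condition behind the confidence intervals of \cite{BKNZT}, and it is our only assumption on the distances. Recall that $\|\cdot\|$ is a seminorm that vanishes on constant lists. The variance of $y$ is at most $\|y\|^2$, and $|y_j-\bar y|\le\|y\|\sqrt{2\log m}$. A list of zeros and ones has $\|y\|\le1/2$.

We sample rows without replacement. The mean of $t$ such samples has variance proportional to $1/t-1/N$. We therefore use the effective sample size $v$ and its inverse $F$:
\[
v(t)=\Big(\frac1t-\frac1N\Big)^{-1},\qquad F(v)=\Big(\frac1v+\frac1N\Big)^{-1},
\]
with $v(0)=F(0)=0$ and $F(\infty)=N$. The function $F$ is increasing and concave. Hence $F(\theta v)\le\theta F(v)$ for $\theta\ge1$, and the reverse holds for $\theta\le1$.

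\subsection{Connection with Gap Entropy}

Let $L=\log\frac1\delta$. For $i\ne i^*$, let $h_i=2\sigma^2/\Delta_i^2$, and call $g(i)=\lfloor\log_2h_i\rfloor$ the \emph{class} of $i$. Sums over $g$ run over nonempty classes.

\begin{definition}
The complexity $\Phi$ is defined by
\begin{gather*}
W=\sum_{i\ne i^*}F(h_iL),\qquad p_g=\frac1W\sum_{i:\,g(i)=g}F(h_iL),\qquad \ell_g=\log\frac1{\delta p_g},\\
\phi_i=F(h_i\ell_{g(i)}),\qquad \Phi=\sum_{i\ne i^*}\phi_i .
\end{gather*}
\end{definition}

Clearly $W\le\Phi$, and concavity gives
\begin{equation}\label{eq:class}
\sum_{i:\,g(i)=g}\phi_i\le \frac{p_g\ell_gW}{L}.
\end{equation}
Thus $\Phi\le W(1+\mathrm{Ent}(p)/L)$, where $\mathrm{Ent}(p)=\sum_gp_g\log(1/p_g)$. If $F$ were the identity, $\Phi$ would equal $H(L+\mathrm{Ent}(p))$, the gap-entropy expression of \cite{CL}. In the next two examples, $n,L\to\infty$ and $L=O(\log n)$.

\begin{example}
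Let one point have $h_i=n^3$, and let the other non-medoids have $h_i=\sqrt n$. Then $\Phi\sim n^{3/2}L$. The gap-entropy bound exceeds $n^3$. The bound of \cite{KKS,JMNB} has order $n^{3/2}(L+\log\log n)$ even if each of its terms is truncated at $n$, and \eqref{eq:old} has order $n^{3/2}\log n$.
\end{example}

\begin{example}
For $1\le g\le G=\lfloor\frac12\log_2n\rfloor$, let $\lfloor N2^{-g}\rfloor$ points have $h_i=2^g$, and let the remaining non-medoids have $h_i=1$. Then $\Phi\sim nG(L+\log\log n)$. The entropy term dominates if $\delta$ tends to zero slowly.
\end{example}

The following form of Gibbs' inequality says that $(\delta p_g)_g$ is a nearly optimal division of the error probability among the classes.

\begin{lemma}\label{lem:kraft}
If $z_g\in(0,\infty]$ and $\sum_ge^{-z_g}\le\delta$, then for every set $S$ of non-medoids,
\[
\sum_{i\in S}F(h_iz_{g(i)})\ge\sum_{i\in S}\phi_i-\Phi/L .
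\]
\end{lemma}
\begin{proof}
Every $z_g$ is at least $L$. On $[L,\infty)$, the concave function $z\mapsto F(h_iz)$ has slope at most $F(h_iL)/L$. So for $i$ in class $g$,
\[
\phi_i-F(h_iz_g)\le(\ell_g-z_g)_+\frac{F(h_iL)}{L}\le \frac{e^{-z_g}}{\delta p_g}\cdot\frac{F(h_iL)}L .
\]
The sum of the right side over all $i\ne i^*$ is at most $W/L\le\Phi/L$.
\end{proof}

We record two consequences, which are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:phi}
Let $2\le L\le n$.
(a) If $\Phi'$ is computed from gaps $\Delta_i'\ge\Delta_i$, then $\Phi'\le(1+6/L)\Phi$.
(b) $\Phi\le\big(1+O(\log\log n)/L\big)W+O(n)$.
\end{lemma}

\section{ALGORITHM}\label{sec:alg}

Fix $\eps\in(0,1/100]$. Each row $i$ is read in its own independent, uniformly random order $D_{i,1},\dots,D_{i,N}$.

\textbf{Levels.} Put $t_0=0$ and $t_1=1$, and let $t_{r+1}=\lceil(1+\eps)t_r\rceil$ as long as this is at most $(1-\eps)N$. Call the last such value $t_R$, and put $t_{R+1}=N$. A point is at \emph{level} $r$ when $t_r$ entries of its row have been read. To \emph{promote} it is to read up to the next level. Write $v_r=v(t_r)$. For $1\le r\le R$, both $t_r$ and $v_r$ grow geometrically with ratio at least $1+\eps$, and for large $n$,
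\begin{equation}\label{eq:levels}
t_{r+1}\le\min\{2t_r,\ (1+3\eps)t_r+2\}.
\end{equation}

\textbf{Estimates.} For $1\le r\le R$, let the \emph{anchor} $a(r)$ be the highest level with $t_{a(r)}\le\eps^2t_r$. With $u=t_{a(r)}$, set
\[
\hat\mu_{i,r}=\frac1N\Big(\sum_{j\le u}D_{i,j}+\frac{N-u}{t_r-u}\sum_{u<j\le t_r}D_{i,j}\Big),\qquad \omega_r(b)=\sigma\sqrt{2b/v_r}.
\]
This estimate is unbiased conditionally on the first $u$ entries. Its confidence level can therefore be chosen when the point reaches the anchor.

\begin{lemma}\label{lem:conc}
Let $N\ge\eps^{-3}$ and $0\le b\le\eps^3N$. Conditionally on any values of the first $t_{a(r)}$ entries read from row $i$, each of the two events $\pm(\hat\mu_{i,r}-\mu_i)>(1+4\eps)\,\omega_r(b)$ has probability at most $e^{-b}$.
\end{lemma}

The proof is in Appendix~\ref{app:conc}. Finite-population corrections of this kind are classical for bounded populations \cite{Ser,BM}, and have been used in bandit algorithms \cite{CG,LWM}. Here we need the sharp constant in terms of $\sigma$.

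\textbf{Indices.} Let $k_{i,r}=k$ if $i$ was the $k$-th point to reach level $a(r)$. All points reach level $0$ at the start, in the order of their labels. For $B\in\{n,2n,4n,\dots\}$, define
\[
q=\delta^{1+\eps},\qquad A=\frac6{\eps^3},\qquad \alpha_{i,r}(B)=\frac{k_{i,r}\,t_r}{AB},\qquad b_{i,r}(B)=\log\frac1{q\,\alpha_{i,r}(B)} .
\]
The \emph{index} of a point $i$ at level $r\le R$ is
\begin{equation}\label{eq:index}
\hat\mu_{i,r}-(1+5\eps)\,\omega_r\big(b_{i,r}(B)\big).
\end{equation}
At level $R+1$ its index is the exact mean $\mu_i$. Let $M$ denote the number of evaluations made so far.

\begin{algorithm}[h]
\caption{\texttt{Rank-dit}}\label{alg}
\begin{algorithmic}[1]
\STATE Promote points $1,\dots,n$ to level $1$.
\LOOP
\STATE Let $B$ be the least of $n,2n,4n,\dots$ that is at least $M$.
\STATE Select the point $i$ of least index for this $B$, breaking ties by label.
\IF{$i$ is at level $R+1$}
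\RETURN $i$.
\ENDIF
\STATE Promote $i$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
For each $\eps\in(0,1/100]$ there is a constant $C_\eps$ with the following property. If all rows are $\sigma$-sub-Gaussian and $C_\eps\le\log\frac1\delta\le n/C_\eps$, then with probability at least $1-\delta$, Algorithm~\ref{alg} returns the medoid and
\[
M\le(1+27\eps)\,\Phi+4n/\eps^3 .
\]
\end{theorem}

For $\delta=2/n$, Lemma~\ref{lem:phi}(b) reduces the leading term to \eqref{eq:simple}. If only a success probability of $1-o(1)$ is required, as in the statement of \cite{BKNZT}, then $L$ may tend to infinity arbitrarily slowly.

As an illustration, take evenly spaced gaps $\gamma/n,2\gamma/n,\dots$, with $\sigma/\gamma$ fixed, $L\to\infty$ and $L=O(\log n)$. This is the deterministic counterpart of the uniform model of \cite{OCL}. The weights $p_g$ decay geometrically on both sides of their peak, so $\Phi\sim W$. Comparison with an integral gives $\Phi\sim\frac{\pi}{\sqrt2}\frac\sigma\gamma\, n^{3/2}\sqrt{L}$, whereas \eqref{eq:old} is asymptotic to $8\sqrt3\,\frac\sigma\gamma\, n^{3/2}\sqrt{\log n}$.

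\begin{remark}
Between doublings of $B$, only the index of the promoted point changes. With a heap, the work other than evaluations is $O(M\log n)$. The constants $C_\eps$ and $4/\eps^3$ are not optimized, and we make no claim about performance on datasets of practical size.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By the choice of $C_\eps$, we may take $L$, $n$ and $n/L$ as large as needed in terms of $\eps$. We use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\P\Big(\sum_iX_i\ge x\Big)\le(em/x)^{x/N}
\end{equation}
for independent $X_i\in[0,N]$ with $\sum_i\E X_i\le m$. Since $B<2M\le2n^2$ throughout the loop, we consider only values $B\le 2n^2$. Put $\Psi=\Phi+\eps^{-4}n$. Call $B$ \emph{small} if $B\le\eps^5\Psi$, and \emph{medium} if $\eps^5\Psi<B\le4\Psi$. We will show that the algorithm stops at a medium value. This matters because the number of medium values depends only on $\eps$.

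\textbf{Step 1: the shares sum to at most one.} Consider any moment with $M\le B$, and let $n_r$ be the number of points that have reached level $a(r)$. We claim that
\begin{equation}\label{eq:share}
\sum_{r=1}^Rn_rt_r\le AB .
\end{equation}
If a point with $T$ entries read has reached $a(r)$, then $\eps^2t_r<t_{a(r)+1}\le2T+1$. These $t_r$ sum to at most $2(2T+1)/\eps^3$. Summing over the points gives $2(2M+n)/\eps^3\le AB$, as claimed. Since $1\le k_{i,r}\le n_r$, we also get $L\le b_{i,r}(B)\le 2L+\log(2An^2)\le\eps^3N$ whenever $i$ has reached $a(r)$.

\textbf{Step 2: few points are overestimated.} Fix $B$. Say that test $(i,r)$ is \emph{opened} when $i$ reaches level $a(r)$, provided that $M\le B$ at that moment. An opened test \emph{fails} if
\[
\hat\mu_{i,r}-\mu_i>(1+4\eps)\,\omega_r(b_{i,r}(B)).
\]
We regard the row orders as drawn in advance, so this makes sense even if $i$ never reaches level $r$. Call $i$ \emph{$B$-bad} if one of its opened tests fails. We claim that for every set $S$ of points,
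\begin{equation}\label{eq:bad}
\P(\text{all points of $S$ are $B$-bad})\le q^{|S|}.
\end{equation}

At the start and after each promotion, let $\mathcal F$ be the history, and put
\[
Y_i=q\Big(1-\sum_{r}\alpha_{i,r}(B)\Big)+\sum_r\P\big((i,r)\text{ fails}\mid\mathcal F\big),
\]
where the sums run over the tests of $i$ opened so far. The first term is nonnegative by \eqref{eq:share}. Given $\mathcal F$, the unread parts of the rows are in independent uniform orders. So a promotion of $i$ leaves $Y_j$ unchanged for $j\ne i$. In $Y_i$, the terms of tests opened earlier are martingales. A newly opened test adds at most $q\alpha_{i,r}(B)$ to the second sum, by Lemma~\ref{lem:conc}, and removes exactly this amount from the first term. Hence $\prod_{i\in S}Y_i$ is a nonnegative supermartingale that starts at or below $q^{|S|}$. Given the final history, the events that the points are bad are independent, with probabilities at most $Y_i$. This proves \eqref{eq:bad}.

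\textbf{Step 3: the algorithm does not stop while $B$ is small.} Suppose that a small value exists. Then $n\le\eps^5\Psi$, so $\Phi\ge(1-\eps)\Psi$. The number of small values is at most $\eps^5\Psi/n\le\zeta$, where $\zeta=\Phi/(2N)\ge1$.

By expanding a product and using \eqref{eq:bad}, the moment generating function of $\sum_{i\ne i^*}\phi_i\one\{i\text{ is $B$-bad}\}$ at positive arguments is at most its value for independent indicators of mean $q$. So \eqref{eq:chernoff} applies to this sum. Outside an event of probability $\zeta(2eq)^\zeta\le(4eq)^\zeta\le4eq$, we therefore have
\begin{equation}\label{eq:goodweight}
\sum_{i\ne i^*,\ i\text{ not $B$-bad}}\phi_i\ge\Phi/2\qquad\text{for every small }B .
\end{equation}

Assume \eqref{eq:goodweight}, and suppose that the algorithm stops at a small $B$. At that moment all indices are at least $\mu^*$. Put $\pi_r=n_rt_r/(AB)$, so that $\sum_r\pi_r\le1$. Let $i\ne i^*$ be a point that is not $B$-bad and is at a level $r\le R$. Its index is at most $\mu_i-\eps\omega_r(b_{i,r}(B))$. Hence
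\[
v_r\ge\eps^2h_ib_{i,r}(B)\ge\eps^22^{g(i)}\log\frac1{\delta\pi_r}.
\]
For each class $g$, let $r(g)$ be the least $r\in\{1,\dots,R\}$ with $v_r\ge\eps^22^g\log\frac1{\delta\pi_r}$, and put $z_g=2v_{r(g)}/(\eps^22^g)$. If there is no such $r$, put $z_g=\infty$. The numbers $z_g$ with $r(g)=r$ are distinct terms of a geometric progression of ratio $2$, and each is at least $2\log\frac1{\delta\pi_r}$. Therefore
\[
\sum_ge^{-z_g}\le\sum_r2(\delta\pi_r)^2\le\delta .
\]
Every non-medoid $i$ that is not $B$-bad has had at least $F(\eps^2h_iz_{g(i)}/4)\ge\frac{\eps^2}4F(h_iz_{g(i)})$ entries read; this is trivial if it is at level $R+1$. Lemma~\ref{lem:kraft} now gives
\[
M\ge\frac{\eps^2}4\Big(\frac\Phi2-\frac\Phi L\Big)>\eps^5\Psi\ge B,
\]
which is a contradiction.

\textbf{Step 4: the cost while $B$ is medium.} There are at most $\log_2(8/\eps^5)$ medium values. By \eqref{eq:bad}, outside an event of probability $q\log_2(8/\eps^5)$, the medoid is not bad for any of them. Assume this. While $B$ is medium, the index of the medoid is then at most $\mu^*$, and so is the index of the selected point. In particular, if the algorithm stops at a medium $B$, it returns $i^*$.

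To bound the cost, define the deterministic quantities
\[
w_r=\frac\eps2\sum_{g:\,2^g\ell_g\le v_r}p_g\frac{2^g\ell_g}{v_r},\qquad y_{i,r}=\frac{v_r}{h_i\ell_{g(i)}} .
\]
The geometric growth of $v_r$ gives $\sum_rw_r\le1$. If $y_{i,r}\ge1$, then $w_r\ge\eps p_{g(i)}/(4y_{i,r})$. A promotion of $i\ne i^*$ from level $r\ge1$, made while $B$ is medium, has one of three types.

\emph{Type I: $y_{i,r}<1+20\eps$.} Here $t_r=F(v_r)\le(1+20\eps)\phi_i$. By \eqref{eq:levels}, all such promotions of $i$ together cost at most $(1+24\eps)\phi_i+2$.

\emph{Type II: $k_{i,r}t_r\le\eps w_r\Psi$.} For fixed $r$, the ranks $k_{i,r}$ are distinct positive integers. So there are at most $\eps w_r\Psi/t_r$ such promotions from level $r$, and each costs at most $t_r$. The total is at most $\eps\Psi$.

\emph{Type III: all others.} Write $y=y_{i,r}\ge1+20\eps$ and $\ell=\ell_{g(i)}$. Since $B\le4\Psi$ and $L$ is large,
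\[
b_{i,r}(B)\le(1+\eps)L+\log\frac{16Ay}{\eps^2p_{g(i)}}\le(1+2\eps)\ell+\eps y\ell\le(1-14\eps)y\ell .
\]
Now $\omega_r(y\ell)=\Delta_i$. So the amount subtracted in \eqref{eq:index} is at most $(1+5\eps)(1-7\eps)\Delta_i\le(1-2\eps)\Delta_i$. As the index is at most $\mu^*$, we get $\mu_i-\hat\mu_{i,r}\ge2\eps\Delta_i$. The type III promotions of $i$ thus cost at most
\[
X_i=\sum_{r\le R:\ y_{i,r}\ge1}(t_{r+1}-t_r)\,\one\{\mu_i-\hat\mu_{i,r}\ge2\eps\Delta_i\}.
\]
Each $X_i$ lies in $[0,N]$ and depends only on the order of row $i$, so these variables are independent. Apply Lemma~\ref{lem:conc} with $b=\min\{\eps^2y\ell,\eps^3N\}$. The $r$-th indicator has mean at most $e^{-\eps^2Ly}+e^{-\eps^3N}$. Also $t_{r+1}-t_r\le t_r\le y\phi_i$, and $ye^{-\eps^2Ly}\le e^{-\eps^2L}/y$ for $y\ge1$. Consequently
\[
\sum_{i\ne i^*}\E X_i\le\frac2\eps e^{-\eps^2L}\Phi+nNe^{-\eps^3N}\le\frac2\eps e^{-\eps^2L}\Psi .
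\]
Since $\eps\Psi/N\ge\eps^{-3}$, \eqref{eq:chernoff} gives $\P(\sum_iX_i\ge\eps\Psi)\le(e^{-\eps^2L/2})^{1/\eps^3}\le\delta^2$.

\textbf{Step 5: conclusion.} The three exceptional events have total probability at most $4eq+q\log_2(8/\eps^5)+\delta^2\le\delta$. Suppose that none occurs. Initialization costs $n$. Promotions begun while $B$ is small cost at most $\eps^5\Psi+N$, and promotions of the medoid cost at most $N$. Adding the three types, all work begun while $B\le4\Psi$ costs at most
\[
(1+24\eps)\Phi+3\eps\Psi+5n\le(1+27\eps)\Phi+4n/\eps^3<2\Psi .
\]
Since $B<2M$, the value of $B$ never exceeds $4\Psi$. The algorithm must stop, because there are finitely many possible promotions. By Step 3 it stops at a medium $B$, and by Step 4 it returns $i^*$.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}

A bound such as \eqref{eq:old} is a guarantee for all instances whose gaps are at least given values. We compare with the best possible guarantee of that form.

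Fix $\sigma>0$ and any list $0<\Delta_1\le\dots\le\Delta_N$. In this section, $h_j$, $\phi_j$ and $\Phi$ are computed from this list. Call an instance \emph{admissible} if it satisfies the triangle inequality, its rows are $\sigma$-sub-Gaussian, and its $j$-th smallest non-medoid gap lies in $[\Delta_j,\Delta_N]$ for each $j$. Let $M^*$ be the least $M$ for which some randomized algorithm, on every admissible instance, returns the medoid within $M$ evaluations with probability at least $1-\delta$. The algorithm may query any pairs. It is told $\sigma$, the list of gaps, and $\mu^*$.

\begin{theorem}\label{thm:lb}
For each $\eps\in(0,1/100]$ there is a constant $C_\eps$ such that, whenever $C_\eps\le\log\frac1\delta\le\eps^{-1}\log n$,
\[
M^*\ge\max\{(1-15\eps)\,\Phi-C_\eps n,\ n/2\}.
\]
\end{theorem}

Combining the two theorems with Lemma~\ref{lem:phi}(a) gives the following.

\begin{corollary}
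Let $\delta\to0$ with $\delta\ge n^{-O(1)}$, and let $\sigma$ and the gaps vary arbitrarily with $n$. Then $M^*=\Theta(n+\Phi)$. If $\Phi/n\to\infty$, then $M^*=(1+o(1))\Phi$.
\end{corollary}

\begin{remark}
Admissible distances may be asymmetric, as in \cite{BKNZT}. For symmetric distances one evaluation belongs to two rows, and we do not determine the leading constant. Appendix~\ref{app:metric} shows that the order $n+\Phi$ is still necessary for metrics when the gaps are at most a small multiple of $\sigma$. Neither result rules out gains from further structure, such as the correlations used in \cite{BT}.
\end{remark}

The proof hides the medoid among independent random rows and studies how long the algorithm reads that one row. It extracts the entropy term from nearly disjoint windows of sample counts, a device from \cite{CLQ,AKL}. Two features are specific to our setting. The row sums are fixed, which produces the function $F$. Also, the change of measure has to preserve sub-Gaussianity of a finite list. We use the following fact, proved in Appendix~\ref{app:aux}.

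\begin{lemma}\label{lem:gauss}
If $Z$ is a standard Gaussian vector in $\mathbb R^N$ and $\eta>0$, then $\P(\|Z\|\le1+\eta)\to1$ as $N\to\infty$.
\end{lemma}

We also use the Kearns--Saul inequality \cite{KS,BK}: a list of zeros and ones with a fraction $\theta\in(0,1/2)$ of ones satisfies
\begin{equation}\label{eq:ks}
\|y\|^2\le\frac{1-2\theta}{2\log(1/\theta-1)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may take $L$, and hence $n$, large in terms of $\eps$. Let $K=\Delta_N+3\sigma\sqrt{2\log N}$. If all rows are $\sigma$-sub-Gaussian with means in $[K,K+\Delta_N]$, then all entries are positive and within a factor $2$ of each other. So the triangle inequality holds.

For the second bound, let a uniformly random row be constantly $K$, and let the others be constantly $K+\Delta_N$. With $M$ evaluations the success probability is at most $(M+1)/n$. Hence $M^*\ge n/2$.

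For the first bound, take an optimal algorithm that is told $\mu^*=K$. View it as a randomized decision tree of depth at most $M^*$, extended arbitrarily to all real arrays. Make it finish by reading the whole row of its output. It then reads at most $M^*+N$ entries on every input.

\textbf{Step 1: random instances.} Put $\sigma_0=(1-\eps)\sigma$. A \emph{noise vector} is $Y=\sigma_0(Z-\bar Z\one)$, with $Z$ standard Gaussian in $\mathbb R^N$. Call it \emph{tame} if $\|Y\|\le(1-\eps/2)\sigma$. By Lemma~\ref{lem:gauss}, this has probability at least $1-\eps$.

Choose $k_0=k_0(\eps)$ with $\sum_{j>k_0}e^{-\eps^2j/2}\le\eps$. Let $\xi$ take each value $j$ with $k_0<j<N$ with probability $(1-\eps)/N$, and the value $N$ otherwise. An \emph{ordinary row} is $(K+\Delta_\xi)\one+Y$, where $Y$ is independent of $\xi$ and conditioned to be tame.

For $\Delta\ge0$, define $\P_\Delta$ as follows. Choose $I\in[n]$ uniformly. Row $I$ is $(K+\Delta)\one+Y$, with an unconditioned noise vector $Y$, and the other $N$ rows are independent ordinary rows. Let $T$ be the number of distinct entries read from row $I$.

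Let $\mathcal G$ be the event that, for every $j$, at most $j$ of the other rows have $\xi\le j$. For $k_0<j<N$ this count is binomial with mean at most $(1-\eps)j$, so it exceeds $j$ with probability at most $e^{-\eps^2j/2}$. Thus $\mathcal G$ has probability at least $1-\eps$. Under $\P_0$, on the event
\[
\mathcal E=\mathcal G\cap\{\|\text{row }I\|\le\sigma\}\cap\{T<N\},
\]
the instance is admissible, its medoid is $I$, and the output is not $I$. Therefore
\begin{equation}\label{eq:err}
\P_0(\mathcal E)\le\delta .
\end{equation}
If instead all $n$ rows are ordinary, then $I$ is independent of the run, so $n\E T\le M^*+N$. Conditioning on the value of $\xi$ in row $I$ gives
\begin{equation}\label{eq:budget}
M^*+N\ge(1-\eps)\sum_{j>k_0}\E_{\Delta_j}\big[T\,\one\{Y\text{ is tame}\}\big].
\end{equation}

Call $j$ \emph{relevant} if $j>k_0$ and $\phi_j\ge128/\eps^3$. The other indices contribute $O_\eps(n)$ to $\Phi$. For relevant $j$ and $\ell=\ell_{g(j)}$, \eqref{eq:class} gives $1\le e^{-(\ell-L)}n^2\ell/L\le n^2e^{-(\ell-L)/2}$. Using also $h_j\ell\ge\phi_j$, we obtain
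\begin{equation}\label{eq:rel}
\ell\le L+4\log n\le\frac2\eps\log n,\qquad \Delta_j^2\le\frac{\eps^2\sigma^2\log n}{32}.
\end{equation}

\textbf{Step 2: change of measure.} Fix a relevant $j$, and write $\Delta=\Delta_j$, $h=h_j$ and $\ell=\ell_{g(j)}$. Let $1\le x\le\ell$. Let $\mathcal T$ be a set of integers $t$ with $0\le t\le(1-\eps)N$ and $v(t)\le xh$. We claim that
\begin{equation}\label{eq:com}
\P_\Delta(T\in\mathcal T)\ge4\eps\quad\Longrightarrow\quad
\P_0(\mathcal E,\ T\in\mathcal T)\ge\eps\exp\Big(-\frac x{(1-\eps)^2}-2\sqrt{x/\eps}\Big).
\end{equation}

Condition on $I$, the other rows and the coins of the algorithm. Row $I$ is exchangeable. So its entries in the order of reading, followed by the unread ones, have the law of the row in its original order, and $T$ is a stopping time for this sequence. For $0<t<N$, the mean $m_t$ of the first $t$ values is $\mathcal N(K+\Delta,\sigma_0^2/v(t))$ under $\P_\Delta$. It is independent of the deviations of these values from $m_t$, whose law does not involve $\Delta$. Put $U_t=v(t)(m_t-K-\Delta)$ and $U_0=0$. On $\{T<N\}$, the likelihood ratio of $\P_0$ to $\P_\Delta$ for the values read is therefore
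\[
\Lambda=\exp\Big(-\frac{\Delta U_T}{\sigma_0^2}-\frac{\Delta^2v(T)}{2\sigma_0^2}\Big).
\]
For $0<t\le t'<N$ we have $\mathrm{Cov}(m_t,m_{t'})=\sigma_0^2/v(t')$, so $\mathrm{Cov}(U_t,U_{t'})=\sigma_0^2v(t)$. Under $\P_\Delta$, then, $U$ is a centered Gaussian process with independent increments. By Kolmogorov's inequality, with probability at least $1-\eps$ we have $U_t\le\sigma_0\sqrt{xh/\eps}$ for all $t$ with $v(t)\le xh$. It follows that, with $\P_\Delta$-probability at least $\eps$, all of the following hold: $T\in\mathcal T$, $\mathcal G$ occurs, $Y$ is tame, and $\Lambda$ is at least the exponential in \eqref{eq:com}.

Given the values read, the unread entries are distributed as independent Gaussians conditioned on their sum. Subtracting $\Delta N/(N-T)$ from each of them turns their conditional law under $\P_\Delta$ into their conditional law under $\P_0$. Call the resulting row $\widetilde Y$. Then
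\[
\P_0(\mathcal E,\ T\in\mathcal T)=\E_\Delta\big[\Lambda\,\one\{T\in\mathcal T,\ \mathcal G,\ \|\widetilde Y\|\le\sigma\}\big].
\]
It remains to show that $\|\widetilde Y\|\le\sigma$ when $Y$ is tame and $T\in\mathcal T$. Let $O$ be the set of positions read. Then $\|\widetilde Y\|\le\|Y\|+\frac{\Delta N}{N-T}\|\one_O\|$, so it suffices to bound the last term by $\eps\sigma/2$.

If $\Delta\le\eps^2\sigma$, this follows from $N/(N-T)\le1/\eps$ and $\|\one_O\|\le1/2$. Otherwise $T\le h\ell\le4\eps^{-5}\log n\le\sqrt N$. Then $N/(N-T)\le2$, and \eqref{eq:ks} gives $\|\one_O\|^2\le2/\log n$. The required bound now follows from \eqref{eq:rel}. This proves \eqref{eq:com}.

\textbf{Step 3: few classes can be dismissed early.} Call a relevant $j$ \emph{cheap} if
\[
\P_{\Delta_j}\big(T<(1-4\eps)\phi_j\big)\ge8\eps .
\]
Let $j$ be cheap and $g=g(j)$. On the event displayed, $T\le(1-\eps)N$ and $v(T)\le(1-4\eps)h_j\ell_g$. The part of this event with $v(T)\le h_j$ has probability less than $4\eps$, since otherwise \eqref{eq:com} with $x=1$ would contradict \eqref{eq:err}. Apply \eqref{eq:com} to the remaining part, with $x=(1-4\eps)\ell_g$. We have $x/(1-\eps)^2\le(1-2\eps)\ell_g$ and $2\sqrt{x/\eps}\le\eps\ell_g$, so
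\[
\P_0\big(\mathcal E,\ 2^g<v(T)\le2^{g+1}\ell_g\big)\ge\eps e^{-(1-\eps)\ell_g}=\eps\delta p_ge^{\eps\ell_g}\ge\frac{4\delta}\eps\,p_g\ell_g^2 .
\]
These windows overlap little: for every $v>0$,
\[
\sum_g\frac{\one\{2^g<v\le2^{g+1}\ell_g\}}{\ell_g}\le\sum_{g:\,2^g<v}\frac{2^{g+1}}v\le4 .
\]
Divide the probability bound by $\ell_g$, and sum over the classes that contain a cheap index. By \eqref{eq:err}, these classes satisfy $\sum p_g\ell_g\le\eps$. By \eqref{eq:class}, cheap indices contribute at most $\eps\Phi$ to $\Phi$.

For every other relevant $j$, the corresponding expectation in \eqref{eq:budget} is at least $(1-9\eps)(1-4\eps)\phi_j$. Hence $M^*\ge(1-15\eps)\Phi-O_\eps(n)$.
\end{proof}

\appendix
\begin{center}\textbf{\large Appendices}\end{center}

\section{Concentration Without Replacement}\label{app:conc}

We prove Lemma~\ref{lem:conc}. By symmetry it suffices to treat the upper tail. We may assume that $\mu_i=0$ and $b>0$. Write $t=t_r$, $u=t_{a(r)}$, $N'=N-u$, $t'=t-u$ and $\kappa=N/N'\le1/(1-\eps^2)$.

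\textbf{The unread entries remain sub-Gaussian.} Let $m$ be their mean. By Cauchy--Schwarz, the $u$ entries read have a sum of absolute value at most $\sigma\sqrt{uN}$. So $|m|\le\kappa\eps\sigma$. Put $s=\lambda^2\sigma^2/2$, and note that $|\lambda m|\le1.5\eps\sqrt s$. Since $e^z-1-z\ge0$, the average of $e^{\lambda y}$ over the unread entries $y$ is at most
\[
1+\lambda m+\kappa(e^s-1)\le1+\lambda m+(e^{\kappa s}-1).
\]
Multiply by $e^{-\lambda m}$. The average of $e^{\lambda(y-m)}$ is at most
\[
1+e^{|\lambda m|}(e^{\kappa s}-1)\le\min\big\{\exp(\kappa se^{|\lambda m|}),\ \exp(\kappa s+|\lambda m|)\big\}\le e^{(1+2\eps)s}.
\]
The last step uses the first expression when $s\le1$ and the second when $s\ge1$. So the unread list is $\tau$-sub-Gaussian, where $\tau=\sigma\sqrt{1+2\eps}$.

\textbf{Sampling from them.} Let $y_1,\dots,y_{N'}$ be the unread entries minus $m$, and let $S_k$ be the sum of the first $k$ of them in a random order. Then $\hat\mu_{i,r}=S_{t'}/(\kappa t')$. Put $\theta=t'/N'\le1-\eps$ and $V=N'\theta(1-\theta)$. We claim that
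\begin{equation}\label{eq:tail}
\P\Big(S_{t'}>\frac{e^\eps}{1-\eps}\,\tau\sqrt{2bV}\Big)\le e^{-b}.
\end{equation}

Suppose that $\theta\le\eps$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoe}. Thus $\P(S_{t'}>\tau\sqrt{2bt'})\le e^{-b}$, and \eqref{eq:tail} follows from $t'\le V/(1-\eps)$.

Suppose that $\theta>\eps$, so that $V\ge\eps N/2$. Let $J\sim\mathrm{Bin}(N',\theta)$ be independent of the order. Given $J$ and $S_{t'}$, the mean of $S_J$ is $S_{t'}J/t'$ if $J\le t'$, and $S_{t'}(N'-J)/(N'-t')$ otherwise. Hence $\E[S_J\mid S_{t'}]=\rho S_{t'}$, where
\[
\rho=1-\frac{\E|J-t'|}{2V}\ge1-\frac1{2\sqrt V}\ge1-\eps .
\]
Because $\sum_jy_j=0$, the sum $S_J$ has the law of $\sum_j(\chi_j-\theta)y_j$, with independent Bernoulli$(\theta)$ variables $\chi_j$. Now put $s=\lambda^2\tau^2/2$. Jensen's inequality and the AM--GM inequality give
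\[
\E e^{\lambda\rho S_{t'}}\le\prod_j\Big((1-\theta)e^{-\theta\lambda y_j}+\theta e^{(1-\theta)\lambda y_j}\Big)
\le\Big((1-\theta)e^{\theta^2s}+\theta e^{(1-\theta)^2s}\Big)^{N'}\le\exp(Vse^s).
\]
Choose $\lambda>0$ so that $s=b/V$, which is at most $2\eps^2\le\eps$. By Markov's inequality, the probability in \eqref{eq:tail} is at most $\exp(be^\eps-2be^\eps)\le e^{-b}$.

The lemma follows from \eqref{eq:tail}, since
\[
\frac V{(\kappa t')^2}=\frac{(N-t)N'}{N^2t'}\le\frac1{(1-\eps^2)v(t)}
\qquad\text{and}\qquad
\frac{e^\eps\sqrt{1+2\eps}}{(1-\eps)\sqrt{1-\eps^2}}\le1+4\eps .
\]

\section{Proofs of the Remaining Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
(a) For each class $g'$ of the new gaps, define $z_{g'}$ by $e^{-z_{g'}}=\delta\sum_{g\ge g'}p_g2^{-(g-g')-1}$. These numbers sum to at most $\delta$. If point $i$ moves from class $g$ to class $g'=g-k$, then $h_i'\le h_i\min\{1,2^{1-k}\}$ and $z_{g'}\le\ell_g+(k+1)\log2$. So $h_i'z_{g'}\le h_i(\ell_g+2)$. Lemma~\ref{lem:kraft}, applied to the new gaps, gives $(1-1/L)\Phi'\le(1+2/L)\Phi$, which implies (a).

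(b) Apply Lemma~\ref{lem:kraft} with $z_g=L+\log(3(1+|g|)^2)$. If $|g|\le2\log_2n$, then $F(h_iz_g)\le(1+O(\log\log n)/L)F(h_iL)$. If $g>2\log_2n$, then $F(h_iz_g)\le N\le F(h_iL)+1$. If $g<-2\log_2n$, then $F(h_iz_g)\le2^{g+1}z_g=O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $f(\lambda)=\frac1N\sum_je^{\lambda(Z_j-\bar Z)}$. This function is convex and has its minimum at $0$. It suffices to show $f(\lambda)\le e^{(1+\eta)\lambda^2/2}$ for all $\lambda$. We treat three ranges.

Choose $\lambda_0>0$ with $\E Z_1^2e^{\lambda_0|Z_1|}<1+\eta$. For $|\lambda|\le\lambda_0$, Taylor's theorem gives
\[
f(\lambda)\le1+\frac{\lambda^2}{2N}\sum_j(Z_j-\bar Z)^2e^{\lambda_0|Z_j-\bar Z|}.
\]
By the law of large numbers, the bound holds on this range with probability tending to one.

Next, $\E f(k)\le e^{k^2/2}$. By Markov's inequality, $f(k)\le e^{(1+\eta/2)k^2/2}$ for all integers with $|k|\ge\lambda_1$, except with probability $\sum_{|k|\ge\lambda_1}e^{-\eta k^2/4}$. For large $\lambda_1$ this probability is arbitrarily small, uniformly in $N$, and rounding $\lambda$ away from zero gives the bound for all real $|\lambda|\ge\lambda_1$.

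Finally, on $\lambda_0\le|\lambda|\le\lambda_1$, the law of large numbers and convexity show that $f(\lambda)\to e^{\lambda^2/2}$ uniformly, in probability.
\end{proof}

\section{Extension of the Lower Bound to Metrics}\label{app:metric}

\begin{proposition}
There are absolute constants $c,C>0$ with the following property. Let $0<\Delta_1\le\dots\le\Delta_N\le c\sigma$ and $C\le L\le50\log n$. Suppose that an algorithm returns the medoid within $M$ evaluations, with probability at least $1-\delta$, on every $n$-point metric that has $\sigma$-sub-Gaussian rows and $j$-th smallest gap at least $\Delta_j$ for all $j$. Then $M\ge c(n+\Phi)$.
\end{proposition}

\begin{proof}
Let $m=\lceil n/2\rceil$ and $\sigma'=\sigma/\beta$, where $\beta$ is a sufficiently large absolute power of $2$. Take $c\le1/(4\beta)$. Consider an admissible instance on $m$ points for the parameter $\sigma'$ and the gaps $4\Delta_1,\dots,4\Delta_{m-1}$. These gaps are at most $\sigma'$. By adding a constant to all entries, we may assume that the known minimum row mean $K$ is as large as we wish.

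We build an instance with $m$ \emph{candidates} and $n-m$ \emph{references}. If $n$ is even, append an entry $K$ to each given row, so that rows always have length $n-m$. Shuffle the entries of each row independently. Use the resulting table as the distances between candidates and references, in both directions. Two candidates are at distance $K$, and two references are at distance $K+20\sigma'$. For large $K$ this is a metric. Each evaluation in it requires at most one evaluation in the given instance.

Let $\psi(y)=\exp((y-K)^2/(32\sigma'^2))$. By sub-Gaussianity, $\psi$ has average at most $2$ and maximum at most $2n^{1/8}$ on each row of the table. The entries in a column are independent. By Hoeffding's inequality, $\psi$ has average at most $3$ on every column, except with probability $n\exp(-n^{3/4}/4)\le\delta$. Assume that this holds.

Every row of the metric then has $\|\cdot\|=O(\sigma')$, by the standard equivalence between sub-Gaussianity and square-exponential moments. This is at most $\sigma$ for large $\beta$. By Jensen's inequality every column has mean at least $K-6\sigma'$, so every reference has average distance at least $K+2\sigma'$. A candidate with original gap $\Delta$ has average distance $K+\Delta(m-1)/N$, and $(m-1)/N\ge1/4$. So the medoid is unchanged, and the gaps of the metric are at least those required.

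We can thus solve the $m$-point problem with $M$ evaluations and error probability $2\delta$. Theorem~\ref{thm:lb} with $\eps=1/100$ gives $M=\Omega(n+\Phi')$, where $\Phi'$ is the complexity of that problem.

It remains to show that $\Phi=O(\Phi')$. Let $\Phi''$ be the complexity, with parameters $n,\sigma,\delta$, of the gaps $\Delta_{\lceil j/3\rceil}$ for $1\le j\le N$. Lemma~\ref{lem:phi}(a) gives $\Phi\le4\Phi''$. In the $m$-point problem $h_j'=h_j/(16\beta^2)$, so its classes are shifted copies of the original ones. Let $\ell'_g$ be its value of $\ell$ on the copy of class $g$. Apply Lemma~\ref{lem:kraft} to $\Phi''$ with $z_g=\ell_g'+\log2\le2\ell'_g$. This gives
\[
\Phi''/2\le3\sum_{j<m}F\big(32\beta^2h_j'\ell'_{g(j)}\big)=O(\Phi'),
\]
because replacing $N$ by $m-1$ changes $F$ by a factor of at most $4$.
\end{proof}

\end{document}
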